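# Wasserstein-Contractive Coverage by Diffusing Swarms: A Criterion, Multimodal Constructions and Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient flow of a strongly convex coverage objective contracts the $L^2$-Wasserstein distance. We ask which targets can be covered with this guarantee when the dynamics need not be a gradient flow. We study normally reflected diffusing swarms in a compact convex domain of dimension $d\ge2$, with drift and noise covariance depending continuously on position, local density and the whole distribution. We derive a pointwise inequality that is necessary for contraction, and sufficient for regular local laws. We construct strictly contractive local laws for every positive $C^2$ target that is radial on a ball, or is the product of an arbitrary one-dimensional profile and a log-concave cross-section on a cylinder. The number of modes and the depth of the valleys are unrestricted. We also prove an obstruction valid for all laws in the class, which yields two dichotomies. A mixture of sufficiently narrow Gaussians with a common isotropic covariance, on a box aligned with the affine hull of the centers, admits a contractive law if and only if the centers are collinear. A sufficiently thin exponential layer along the boundary of a smooth convex planar domain admits one if and only if the domain is a disk.

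## 1 Introduction

The task of a large swarm is usually given as a target distribution, while control acts on individual agents. Krishnan and Martínez [1] connect these scales by descending a geodesically convex objective on Wasserstein space and then discretizing it. Convexity is valuable here because the gradient flow of a strongly convex objective is a contraction [2]. Contraction gives convergence from every initial distribution, and it keeps discretization errors from accumulating.

Targets of interest, however, are often multimodal, as in the experiments of [1], whereas the standard convex objectives have unimodal minimizers. This raises a basic design question. If the swarm dynamics may be chosen freely, with no gradient structure required, toward which targets can it contract?

**Related work.** The Langevin flow toward $e^{-V}$ contracts $W_2$ exactly when $V$ is strongly convex [3]. Monotone non-gradient drifts are treated in [4]. For homogeneous isotropic nonlinear diffusion, contraction is equivalent to McCann's convexity condition [5,6]. In one dimension, Di Francesco and Matthes [7, Lemma 3.4] obtain contraction for space-dependent energies that are jointly convex in position and inverse density. Monotone flows of several species are studied in [8].

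For targets that are not log-concave, the usual results weaken the conclusion. They change the cost [9], allow a constant prefactor [10], or compare solutions only with the equilibrium [11].

In dimension $d\ge2$, a $W_2$-continuous geodesically convex functional is convex along all couplings [12] (see also [13]). If it has a minimizer, it therefore has a Dirac minimizer [14, Theorem 2.12]. This is one reason to allow dependence on the local density.

Several of our tools are borrowed. We chain locally optimal moves along collision-free paths, as in [12,13]. We differentiate $W_2$ through the Hessian of the Brenier potential, as in [11,15]. Adding fast dynamics that preserves the target is a known way to accelerate convergence [16], and we use it here to create contraction.

**Contributions.** The results concern the macroscopic laws defined in Section 2.

1. Theorem 1 gives a pointwise criterion for contraction. It is necessary for all these laws and sufficient for regular local ones.
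2. Theorem 2 constructs strictly contractive local laws for all positive $C^2$ radial and layered targets. We know of no earlier diffusions in dimension $d\ge2$ that contract $W_2$ globally, with prefactor one, toward targets with arbitrarily deep valleys.
3. Theorem 3 rules out sufficiently tight clusters with integrable power tails whose centers affinely span the space. It holds however small the contraction rate and however large the noise.
4. Theorems 4 and 5 combine these results into the two dichotomies stated in the abstract.

**Paper outline.** Section 2 formulates the problem, and Section 3 collects preliminaries. Sections 4, 5 and 6 contain the criterion, the construction and the obstruction. Section 7 treats the two case studies. The lemmas are proved in the Appendix.

**Notation.** The set $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior, and $d\ge2$. The probability densities on $\Omega$, with the $L^1$ topology, form the set $\mathcal D$. A *target* is a continuous, strictly positive element of $\mathcal D$. For symmetric matrices, $A:S=\operatorname{tr}(AS)$ and $|S|^2=S:S$. The divergence of a matrix is taken row by row.

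## 2 Contractive coverage problem

We consider the macroscopic dynamics
$$\partial_t\rho=\nabla\cdot\big(\operatorname{div}(\rho A)-\rho b\big).\tag{1}$$
It describes agents following $dX=b\,dt+\sqrt{2A}\,dB$ with reflection at the boundary. It also describes deterministic agents with velocity $b-\operatorname{div}(\rho A)/\rho$.

**Definition 1 (Feedback law).** A *law* is a pair of continuous maps $A(x,z,\rho)\succeq0$ and $b(x,z,\rho)\in\mathbb R^d$ on $\Omega\times(0,\infty)\times\mathcal D$. In (1) they are evaluated at $z=\rho(x)$, and $\rho A$ and $\rho b$ are zero where $\rho=0$. The law is *local* if it does not depend on its third argument.

A *reflection term* is a vector measure $\mathbf n\ell$, where $\ell\ge0$ is a finite measure on $\partial\Omega$ and $\mathbf n(x)$ is a unit vector with $\mathbf n(x)\cdot(y-x)\le0$ for all $y\in\Omega$.

A *solution* is a curve $\rho_t\in\mathcal D$, $t\ge0$, along which $\rho$, $\rho A$ and $\rho b$ are continuous in $L^1$, and such that for each $t$ there is a reflection term with
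$$\int f\rho_t-\int f\rho_0=\int_0^t\!\!\int(A:D^2f+b\cdot\nabla f)\rho-\int\nabla f\cdot\mathbf n\,d\ell_t\qquad\forall f\in C^2(\mathbb R^d).\tag{2}$$

**Definition 2 (Contractive law, realizable target).** Let $\lambda>0$. A law is *$\lambda$-contractive* if every bounded initial density can be assigned a solution so that
$$W_2(\rho_t,\tilde\rho_t)\le e^{-\lambda t}W_2(\rho_0,\tilde\rho_0).\tag{3}$$
A target $\rho^*$ is *realizable* if, for some $\lambda>0$ and some $\lambda$-contractive law, the solution assigned to $\rho^*$ is constant.

The coefficients evaluated at a realizable target satisfy
$$\int(A:D^2f+b\cdot\nabla f)\rho^*=\int\nabla f\cdot\mathbf n\,d\ell\qquad\forall f\in C^2(\mathbb R^d).\tag{4}$$

*Example laws.* The class contains independent agents with position-dependent noise, McKean–Vlasov interactions and nonlinear diffusions. With $s=1/z$, the gradient flow of the objective $\int\rho\,U(x,1/\rho)$ is given by
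$$A=-sU_s\,I,\qquad b=-\nabla_xU,\qquad \operatorname{div}(\rho A)-\rho b=\rho\nabla(U-sU_s).\tag{5}$$

Jumps are excluded. With them the problem is trivial, since $\rho_t=e^{-t}\rho_0+(1-e^{-t})\rho^*$ contracts toward any target by relocating agents instantaneously.

## 3 Mathematical preliminaries

### 3.1 Optimal transport

The optimal map $T$ from $\rho\in\mathcal D$ to $\tilde\rho\in\mathcal D$ is the gradient of a convex function on $\mathbb R^d$, which can be chosen with all subgradients in $\Omega$. Let $DT$ be the absolutely continuous part of its derivative, and let $\tilde T$ be the reverse map. For $\rho$-a.e. $x$ we have [2,5]
$$DT(x)\succ0,\qquad\det DT(x)=\rho(x)/\tilde\rho(T(x)),\qquad D\tilde T(T(x))=DT(x)^{-1}.$$

Suppose $\rho_t$ and $\tilde\rho_t$ solve continuity equations with velocities $v$ and $\tilde v$ of finite action $\iint|v|^2\rho$. Then $W_2^2(\rho_t,\tilde\rho_t)$ is absolutely continuous, and for a.e. $t$
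$$\frac{d}{dt}\frac12W_2^2(\rho_t,\tilde\rho_t)\le\int(x-T)\cdot v\,\rho_t+\int(y-\tilde T)\cdot\tilde v\,\tilde\rho_t.\tag{6}$$
See [2, Theorem 8.4.7, Remark 8.4.8 and Lemma 4.3.4].

### 3.2 Two elementary tools

*Finsler's principle.* Let $q$ and $q_0\ge0$ be continuous on a compact set, with $q>0$ wherever $q_0=0$. Then $q+Kq_0>0$ for all large $K$. Indeed, the compact sets $\{q+Kq_0\le0\}$ decrease to the empty set.

*Regularized maximum* [17]. Let $\mathsf M_\eta$ be the convolution of $\max(t_1,\dots,t_n)$ with a smooth even probability kernel supported in $[-\eta,\eta]^n$. It is smooth, convex and within $\eta$ of the maximum. Its gradient is a probability vector supported on the indices with $t_j\ge\max_i t_i-2\eta$, and locally it does not depend on the other arguments. If there is just one such index $j$, then $\mathsf M_\eta(t)=t_j$.

## 4 A criterion for contraction

**Definition 3 (Regular law).** A local law is *regular* if:

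- $A$ and $b$ are $C^1$ on $\Omega\times[0,\infty)$, and $A$, $\nabla_xA$, $z\partial_zA$ and $b$ are bounded;
- $\partial_z(zA)\succeq cI$ for some $c>0$;
- at almost every boundary point, the normal is an eigenvector of $A$ for all $z$.

An *energy solution* is a curve of probability densities in $C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1)$ satisfying $\frac d{dt}\int f\rho=\int(\rho b-\operatorname{div}(\rho A))\cdot\nabla f$ for all $f\in H^1$.

**Lemma 1 (Energy solutions).** *A regular law has an energy solution from every bounded initial density. Every energy solution is a solution in the sense of (2), and its velocity has finite action on bounded time intervals.*

For a $C^1$ local law, define at each $(x,z)$ a quadratic form in a vector $\xi$ and a symmetric matrix $S$:
$$\Gamma(\xi,S)=A:S^2-S:\mathsf DA-\xi\cdot\mathsf Db,\qquad \mathsf D=\xi\cdot\nabla_x-(\operatorname{tr}S)\,z\partial_z.\tag{7}$$

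**Theorem 1 (Contraction criterion).** *Consider the inequality*
$$\big(b(x,z)-b(y,\tilde z)\big)\cdot(x-y)+A(x,z):(I-H)+A(y,\tilde z):(I-H^{-1})\le-\lambda|x-y|^2,\tag{8}$$
*required for all $x,y\in\Omega$, all $z,\tilde z>0$ and all $H\succ0$ with $\det H=z/\tilde z$.*

*(i) If a law is $\lambda$-contractive, then (8) holds when its third argument is frozen at any bounded $\bar\rho\in\mathcal D$.*

*(ii) For a $C^1$ local law, (8) is equivalent to $\Gamma(\xi,S)\ge\lambda|\xi|^2$ everywhere.*

*(iii) If a regular law satisfies (8), then any two energy solutions satisfy (3). In particular, the law is $\lambda$-contractive.*

**Proof.** Put $\xi=y-x$ and, for $\theta\in[0,1]$,
$$x_\theta=x+\theta\xi,\quad H_\theta=(1-\theta)I+\theta H,\quad z_\theta=z/\det H_\theta,\quad S_\theta=(H-I)H_\theta^{-1}.$$

(i) By continuity we may take $x$ and $y$ in the interior. We move a small parcel of agents through an empty tunnel.

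Let $E_\theta=x_\theta+\varepsilon H_\theta B_1(0)$. The mass $a$ of $z_\theta1_{E_\theta}$ does not depend on $\theta$. Choose a smooth cutoff $\chi$ equal to one near $\bigcup_\theta E_\theta$ and supported within distance $O(\varepsilon)$ of the segment $[x,y]$. Set
$$\rho^\theta=z_\theta1_{E_\theta}+c_\varepsilon\,\bar\rho\,1_{\Omega\setminus\operatorname{supp}\chi},$$
where $c_\varepsilon$ normalizes the mass. Since $d\ge2$, the volume of the tunnel tends to zero, so $\rho^\theta\to\bar\rho$ in $L^1$ as $\varepsilon\to0$.

The field $u_\theta(w)=\xi+S_\theta(w-x_\theta)$ is the gradient of a quadratic function $q_\theta$ with $q_\theta(x_\theta)=0$. For fixed $\varepsilon$ and small $\theta'-\theta>0$, the function $\psi=(\theta'-\theta)\chi q_\theta$ satisfies $\|D^2\psi\|<1$. Hence $\operatorname{id}+\nabla\psi$ is the optimal map from $\rho^\theta$ to $\rho^{\theta'}$.

Let $\tilde\psi=(\frac12|\cdot|^2+\psi)^*-\frac12|\cdot|^2$, where $*$ denotes the Legendre transform. This function is smooth and supported in the tunnel, and $\nabla\tilde\psi=-(\theta'-\theta)u_{\theta'}$ near $E_{\theta'}$. Young's inequality and (3) give
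$$-\int\psi\,\rho^\theta_t-\int\tilde\psi\,\rho_t^{\theta'}\le\tfrac12W_2^2(\rho_t^\theta,\rho_t^{\theta'})\le\tfrac12e^{-2\lambda t}W_2^2(\rho^\theta,\rho^{\theta'}),$$
with equality at $t=0$.

Define $g(\theta)=\int_{E_\theta}(A:S_\theta+b\cdot u_\theta)z_\theta$, with the coefficients evaluated at $\rho^\theta$. Differentiating at $t=0$ by (2), we get
$$(\theta'-\theta)\big(g(\theta')-g(\theta)\big)\le-\lambda W_2^2(\rho^\theta,\rho^{\theta'})\le-\lambda(\theta'-\theta)^2a|\xi|^2.$$
Divide by $\theta'-\theta$ and sum over a fine partition of $[0,1]$ to obtain $g(1)-g(0)\le-\lambda a|\xi|^2$. Now divide by $a$ and let $\varepsilon\to0$. Since $S_0=H-I$ and $S_1=I-H^{-1}$, the limit is (8).

(ii) Let $G(\theta)=A(x_\theta,z_\theta):S_\theta+b(x_\theta,z_\theta)\cdot\xi$. The left side of (8) is $G(1)-G(0)$. From $S_\theta'=-S_\theta^2$ and $z_\theta'=-z_\theta\operatorname{tr}S_\theta$ we get $G'=-\Gamma(\xi,S_\theta)$. Thus the bound on $\Gamma$ implies (8). Conversely, apply (8) at an interior point with $y=x+\varepsilon\xi$ and $H=I+\varepsilon S$, divide by $\varepsilon^2$, and let $\varepsilon\to0$.

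(iii) Fix a time at which (6) holds and both densities belong to $H^1$. Put $P=\rho A$, and let $T_\varepsilon$ be a mollification of $T$. Then $T_\varepsilon$ takes values in $\Omega$, $DT_\varepsilon\succeq0$, and $DT_\varepsilon\to DT$ almost everywhere. Integration by parts gives
$$\int\operatorname{div}P\cdot(T_\varepsilon-x)=\int P:(I-DT_\varepsilon)+\int_{\partial\Omega}P\mathbf n\cdot(T_\varepsilon-x).$$
The boundary term is nonpositive, because $P\mathbf n$ is a nonnegative multiple of $\mathbf n$. By Fatou's lemma,
$$\int(x-T)\cdot v\,\rho\le\int\big[b\cdot(x-T)+A:(I-DT)\big]\rho.$$
Add the corresponding inequality for $\tilde\rho$ and substitute $y=T(x)$. The resulting integrand is the left side of (8) with $H=DT(x)$. Hence $\frac d{dt}\frac12W_2^2\le-\lambda W_2^2$. ∎

For $A=I$ and $b=-\nabla V$, the criterion is $D^2V\succeq\lambda I$. For $A=a(z)I$ and $b=-\lambda x$, it is McCann's condition $za'\ge-a/d$.

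**Remark 1 (Distributed implementation).** Suppose a law realizes $\rho^*$, and freeze its third argument at $\rho^*$. The resulting local law satisfies both (4) and (8), with the same $\lambda$. Information about the rest of the swarm therefore does not relax the design conditions.

## 5 Contractive laws for multimodal targets

**Theorem 2 (Layered and radial targets).** *Let $\rho^*$ be a $C^2$ target of one of the following types.*

*(L) $\Omega=[a_1,a_2]\times\Omega'$ and $\rho^*(x)=g(x_1)e^{-V(x')}$, with $V$ convex.*

*(R) $\Omega$ is a ball centered at the origin, and $\rho^*$ is radial.*

*Then, for every $\lambda>0$, a regular local $\lambda$-contractive law realizes $\rho^*$.*

The law will be a gradient flow (5) plus strong noise along the layers or spheres. Write $\Gamma[U]$ for the form (7) of the coefficients (5). For these coefficients, the function $G$ in the proof of Theorem 1(ii) is minus the derivative of $U$ along the path. Therefore
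$$\Gamma[U](\xi,S)=\frac{d^2}{dt^2}\Big|_{t=0}U\big(x+t\xi,\ s\det(I+tS)\big).\tag{9}$$
The added noise controls deformations in $d-1$ directions. The objective then needs only the convexity available in one dimension, where the determinant is affine.

Define the added law $(A_0,b_0)$ and a weight $m$ by
$$\begin{aligned}
&\text{(L)}&&A_0=I-e_1e_1^{\top},&&b_0=(0,-\nabla V),&&m=1,\\
&\text{(R)}&&A_0=|x|^2I-xx^{\top},&&b_0=-(d-1)x,&&m=|x|^{1-d}.
\end{aligned}$$
Let $\Gamma_0$ be its form (7), and let $N_x=\{(\xi,S):\Gamma_0(\xi,S)=0\}$ at the point $x$.

**Lemma 2 (Properties of the added noise).**

*(a) $\Gamma_0\ge0$, $\operatorname{div}(\rho^*A_0)=\rho^*b_0$, and the normal is an eigenvector of $A_0$ at almost every boundary point.*

*(b) Let $x\in\Omega$, with $x\ne0$ in case (R). Then $\Gamma[-ms]\ge0$ on $N_x$, and $(0,S)\in N_x$ implies $\operatorname{rank}S\le1$.*

*(c) In case (R), $|\xi|\le|x|\,|S|$ on $N_x$.*

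**Proof of Theorem 2.** After scaling, $\Omega$ lies in the closed unit ball, and equals it in case (R). Call a function $U$ *good* at $(x,s)$ if $\Gamma[U]>0$ on $N_x\setminus\{0\}$. We build the objective as a smoothed maximum of pieces. A piece is *active* where it attains the maximum, and each piece will be good where it is active.

*Step 1: the pieces.* Let $\bar s=\max(1/\rho^*)$ and $s_0=e^{-3}\min(1/\rho^*)$. In case (L), put $M=2\bar s$.

In case (R), choose a smooth, nondecreasing, unbounded function $\phi$ that vanishes on $[0,1]$ and satisfies $t|\phi'(t)|\le\frac12$ and $t^2|\phi''(t)|\le\frac12$. A small multiple of a smoothed logarithm will do. Choose $R$ with $\phi(R)\ge2+\log(\bar s/s_0)$. Then choose $\varepsilon\in(0,1)$ with $(R\varepsilon)^2\|D^2\log\rho^*\|_\infty<\frac12$, and put $M=2\bar s\varepsilon^{1-d}$.

Define
$$\begin{aligned}
U_1&=\kappa\big(|x|^2+1-\log(s/s_0)\big),\\
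U_2&=\tfrac M2\big(|x|^2-\log(s/s_0)\big)-2M,\\
U_3&=-M\big(\log(s\rho^*(x))+1+\phi(|x|/\varepsilon)\big),\\
U_4&=-m(x)s+\delta\chi e^{h},\qquad h=\Lambda|x|^2+\tfrac12\rho^*(x)^2s^2.
\end{aligned}$$
The piece $U_3$ is omitted in case (L). In case (R), $U_4=-\infty$ at $x=0$. Take $\kappa>M$, and in case (R) take it so large that $U_1>U_3$ for $s\le s_0$. We choose $\chi$, $\Lambda$ and $\delta$ below.

By (9), $\Gamma[\,|x|^2-\log s\,]=2|\xi|^2+|S|^2$. Hence $U_1$ and $U_2$ are good everywhere.

If $s\ge s_0$ and $|x|\ge R\varepsilon$, then $U_3\le-M\log(s/s_0)-3M<U_2$. So $U_3$ is active only where $|x|<R\varepsilon$. There the function $w=\log\rho^*+\phi(|x|/\varepsilon)$ satisfies $|x|^2\|D^2w\|<1$. Since
$$\Gamma[U_3]=M\big(|S|^2-\xi\cdot D^2w\,\xi\big),$$
Lemma 2(c) shows that $U_3$ is good where it is active.

The set $\mathcal Z=\{-ms\ge\max_{j\le3}U_j-1\}$ is compact in $\Omega\times(0,\infty)$, and it avoids $x=0$ in case (R). At a point of $\mathcal Z$, let $(0,S)\in N_x$ with $S\ne0$. Then $S$ has rank one, so
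$$\Gamma[\tfrac12(\rho^*s)^2](0,S)=(\rho^*s\operatorname{tr}S)^2>0.$$
Apply Finsler's principle with $q_0=2|\xi|^2$ on the unit vectors of $N_x$ over $\mathcal Z$. It gives a $\Lambda$ for which $h$ is good on $\mathcal Z$. Since $\Gamma[e^h]\ge e^h\Gamma[h]$, the function $e^h$ is good there too.

Let $\chi(x,s)\ge0$ be a smooth compactly supported cutoff equal to one near $\mathcal Z$. Choose $\delta>0$ with $\delta\chi e^h\le1$. Then $U_4$ is active only on $\mathcal Z$, where it is good by Lemma 2(b).

*Step 2: the pieces on the graph $s=1/\rho^*(x)$.* On this graph, $U_1\le-\kappa<-M$ and $U_2\le-3M$. In case (L), $U_4\ge-M/2$. In case (R), $U_3=-M$ for $|x|\le\varepsilon$, while $U_4\ge-M/2>U_3$ for $|x|\ge\varepsilon$.

Thus only $U_4$, and $U_3$ at points with $|x|<\varepsilon$, can be active on the graph. Direct differentiation shows that on the graph
$$\partial_s(U_4/s)=0\ \text{ near }\mathcal Z,\qquad\partial_s(U_3/s)=0\ \text{ for }|x|\le\varepsilon.\tag{10}$$

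*Step 3: smoothing.* Choose $0<s_1<s_2$ so that only $U_1$ is active for $s\le s_1$ and only $U_2$ is active for $s\ge s_2$. By Finsler's principle there are $K,c>0$ such that, for each $j$,
$$\Gamma[U_j]+K\Gamma_0\ge2c\,(|\xi|^2+|S|^2)$$
in a neighborhood of the active set of $U_j$ in $\Omega\times[s_1,s_2]$.

On this compact set, define $U=s\,\mathsf M_\eta\big((U_j/s)_j\big)$. For small $\eta$, each piece contributes only in the neighborhood just described. Moreover, $U=U_1$ near $s_1$ and $U=U_2$ near $s_2$. Extend $U$ by these two pieces to a $C^2$ function on $\Omega\times(0,\infty)$.

The function $\Psi(t,s)=s\,\mathsf M_\eta(t/s)$ is convex. Its $t$-gradient is a probability vector, and $|\Psi_s|\le3\eta$. The chain rule in (9) gives
$$\Gamma[U]\ge\sum_j\Psi_{t_j}\Gamma[U_j]-C\eta|S|^2,$$
with $C$ independent of $\eta$. Take $\eta$ small, and decrease $c$ to account for the two outer ranges of $s$. We obtain
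$$\Gamma[U]+K\Gamma_0\ge c\,(|\xi|^2+|S|^2)\quad\text{on }\Omega\times(0,\infty).\tag{11}$$
For small $\eta$, Step 2 and (10) also give $U-sU_s=-s^2\partial_s(U/s)=0$ on the graph.

*Step 4: the law.* Set
$$A=-sU_s\,I+KA_0,\qquad b=-\nabla_xU+Kb_0.$$
These coefficients are $C^1$, and they do not depend on $z$ when $z$ is small or large. Taking $\xi=0$ and $S=\omega\omega^{\top}$ with $|\omega|=1$ in (11) gives $\partial_z(zA)\succeq cI$, and hence $A\succeq cI$. With Lemma 2(a), this shows that the law is regular.

By Theorem 1, it is $c$-contractive. By (5) and Lemma 2(a), its flux vanishes at $\rho^*$, so $\rho^*$ is a constant energy solution. Multiplying $A$ and $b$ by $\lambda/c$ gives the rate $\lambda$. ∎

The solution maps extend by continuity to a contraction semigroup on all probability measures on $\Omega$.

## 6 An obstruction to contractive coverage

Call a probability measure *nondegenerate* if it is not supported in a hyperplane and is not invariant under any nontrivial one-parameter group of isometries. A finitely supported measure whose atoms affinely span the space is nondegenerate.

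For a set $E$, let $\mathcal H(E)$ be the infimum of $\sum_i r_i$ over countable covers of $E$ by balls of radii $r_i$. For $g\ge0$, put
$$\mathcal L(g)=\int_0^\infty\mathcal H(\{g>t\})\,dt.$$

We state the main estimate in an arbitrary dimension $k\le d$, so that it can also be applied to marginals.

**Proposition 1 (Bounds at equilibrium).** *Let $\Omega\subset\mathbb R^k$ be compact and convex, with $1\le k\le d$, and let $\bar\mu$ be a nondegenerate probability measure on $\Omega$. There are a weak neighborhood $\mathcal N$ of $\bar\mu$ and a constant $C$ with the following property.*

*Let $\rho\in\mathcal N$ be a target. Let $A\succeq0$, $b$ and $\alpha$ be continuous on $\Omega$, with $\operatorname{tr}A\le\alpha\le d\operatorname{tr}A$, and suppose (4) holds for $\rho$. Suppose that for some $p\in(0,1)$ and $\lambda>0$, the function*
$$Q(x,y)=(b(x)-b(y))\cdot(x-y)+\alpha(x)+\alpha(y)$$
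*satisfies*
$$Q(x,y)\le\alpha(x)\frac{\rho(x)^p}{\rho(y)^p}+\alpha(y)\frac{\rho(y)^p}{\rho(x)^p}-\lambda|x-y|^2.\tag{12}$$
*Then $\Theta:=\int\rho^{1-p}\int\alpha\rho^{1+p}$ is positive, and*
$$\int(\alpha+|b|)\rho+\ell(\partial\Omega)\le C\Theta,\tag{13}$$
$$\mathcal L(\rho^p)\int\rho^{1-p}\ge1/C.\tag{14}$$

**Proof.** Choose $\mathcal N$ so that the mean of $\rho$ stays away from $\partial\Omega$ and its covariance $\Sigma$ is uniformly invertible. Place the origin at the mean.

*Step 1: $Q$ is small in $L^1$.* Testing (4) with $|x|^2/2$ gives
$$\iint Q\,\rho\otimes\rho=2\int(b\cdot x+\alpha)\rho\ge2\int x\cdot\mathbf n\,d\ell\ge c\,\ell(\partial\Omega)\ge0.$$
The first two terms on the right of (12) are nonnegative and together integrate to $2\Theta$. It follows that
$$\Theta\ge\lambda\operatorname{tr}\Sigma>0,\qquad\ell(\partial\Omega)\le C\Theta,\qquad\|Q\|_{L^1(\rho\otimes\rho)}\le4\Theta.$$

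*Step 2: the drift is close to a rigid motion.* Let $G=\int y\,b(y)^{\top}\rho(y)\,dy$. For a constant vector $v_0$,
$$\int Q(x,y)\,y\,\rho(y)\,dy=v_0-\Sigma b(x)-Gx,\qquad\iint Q\,yx^{\top}\rho\otimes\rho=-\Sigma G^{\top}-G\Sigma.$$
By the first identity, $b$ is within $C\Theta$ of $\Sigma^{-1}(v_0-Gx)$ in $L^1(\rho)$. By the second, the symmetric part of $\Sigma^{-1}G$ has norm at most $C\Theta$. Hence
$$b=X+\tilde b,\qquad X(x)=Bx+v_1,\qquad B^{\top}=-B,\qquad\int|\tilde b|\rho\le C\Theta.$$
Since $\int X\cdot x\,\rho=0$, we also get
$$\int\alpha\rho=\tfrac12\iint Q\,\rho\otimes\rho-\int\tilde b\cdot x\,\rho\le C\Theta.$$

*Step 3: the rigid motion is small.* Equation (4) now yields $|\int X\cdot\nabla f\,\rho|\le C\Theta\|f\|_{C^2(\Omega)}$.

If a rigid velocity field $Y$ satisfies $\int Y\cdot\nabla f\,d\bar\mu=0$ for all smooth $f$, then its flow preserves $\bar\mu$, so $Y=0$. These fields form a finite-dimensional space. Thus there are finitely many $f_i$ with
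$$\|Y\|_{L^\infty(\Omega)}\le C\sum_i\Big|\int Y\cdot\nabla f_i\,d\bar\mu\Big|.$$
After shrinking $\mathcal N$, the same holds with $\rho$ in place of $\bar\mu$ and twice the constant. Therefore $\|X\|_{L^\infty(\Omega)}\le C\Theta$, which proves (13).

*Step 4: the noise cannot concentrate at points.* As in monotonicity formulas for varifolds [18], we use a radial test function. The function $f=(r^2+|x-x_0|^2)^{1/2}$ is convex, with $|\nabla f|\le1$ and $D^2f\succeq I/(3r)$ on $B_r(x_0)$. By (4) and (13),
$$\int_{B_r(x_0)}\alpha\rho\le Cr\Theta\qquad\text{for all }x_0\text{ and }r.$$
Covering the superlevel sets of $\rho^p$ gives $\int\alpha\rho^{1+p}\le C\Theta\,\mathcal L(\rho^p)$. Multiply by $\int\rho^{1-p}$ and cancel $\Theta$ to obtain (14). ∎

**Theorem 3 (No tight clusters).**

*(i) Every nondegenerate probability measure on $\Omega$ has a weak neighborhood and a constant $c>0$ such that each realizable target $\rho$ in that neighborhood satisfies*
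$$\mathcal L(\rho^{1/d})\int\rho^{1-1/d}\ge c.$$

*(ii) Let $c_1,\dots,c_J\in\Omega$ affinely span $\mathbb R^d$. Let targets $\rho_\sigma$ converge weakly to $\sum_iw_i\delta_{c_i}$ as $\sigma\to0$, with all $w_i>0$. Suppose that for some fixed $C_0$ and $q>d$,*
$$\rho_\sigma(x)\le C_0+C_0\sum_i\sigma^{-d}\big(1+|x-c_i|/\sigma\big)^{-q}.$$
*Then $\rho_\sigma$ is not realizable once $\sigma$ is small enough.*

**Proof.** (i) Freeze the law at $\rho$. Apply (8) with $z=\rho(x)$, $\tilde z=\rho(y)$ and $H=(z/\tilde z)^{1/d}I$. This gives (12) with $\alpha=\operatorname{tr}A$ and $p=1/d$, so (14) applies.

(ii) Above a fixed level, each superlevel set of $\rho_\sigma^{1/d}$ is covered by $J$ balls around the $c_i$, with radius given by the assumed bound. Integrating over the levels,
$$\mathcal L(\rho_\sigma^{1/d})\le C+C\int_0^\infty\sigma^{-1}(1+r/\sigma)^{-q/d}\,dr\le C.$$
For any neighborhood $E$ of the centers, Hölder's inequality gives
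$$\int\rho_\sigma^{1-1/d}\le|E|^{1/d}+|\Omega|^{1/d}\Big(\int_{\Omega\setminus E}\rho_\sigma\Big)^{1-1/d}.$$
Hence $\int\rho_\sigma^{1-1/d}\to0$, and the inequality in (i) fails for small $\sigma$. ∎

In the plane, three tight clusters that are not collinear already rule out every contractive law in the class.

## 7 Case studies

### 7.1 Gaussian mixtures

**Theorem 4 (Gaussian mixtures).** *Let $\Omega$ be a box with sides parallel to the axes. Let $c_1,\dots,c_J$ be interior points whose affine hull is $\mathbb R^k\times\{0\}$, with $1\le k\le d$. Fix weights $w_i>0$, and let*
$$\rho_\sigma(x)\propto\sum_iw_i\,e^{-|x-c_i|^2/2\sigma^2},\qquad x\in\Omega.$$

*(i) If $k=1$, then $\rho_\sigma$ is realizable for every $\sigma>0$.*

*(ii) If $k\ge2$, then $\rho_\sigma$ is not realizable for small $\sigma$.*

*(iii) If $k=1$ and $\sigma$ is small, then $\rho_\sigma$ is not realized by any law whose matrix $A$ is a scalar multiple of $I$, nor by any law independent of $z$.*

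**Proof.** Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. The target is a product $\rho'(x')\rho''(x'')$, where $\rho''$ is a truncated Gaussian. Part (i) follows from Theorem 2.

Suppose a law realizes $\rho_\sigma$. Let $A'$ and $b'$ be the averages against $\rho''$ of the leading $k\times k$ block of $A$ and the first $k$ components of $b$, evaluated at equilibrium. Testing (4) with functions of $x'$ gives (4) for $(\rho',A',b')$. The projected boundary term is again a reflection term, because normal cones are convex.

Apply (8) to points with $x''=y''$, put $D=\rho'(x')/\rho'(y')$, and average against $\rho''$. This gives (12) with the following choices.

| Case | $H$ | $\alpha$ | $p$ |
|---|---|---|---|
| $k\ge2$ | $D^{1/k}I_k\oplus I_{d-k}$ | $\operatorname{tr}A'$ | $1/k$ |
| $k=1$, $A$ scalar | $D^{1/d}I_d$ | $d\,A'$ | $1/d$ |
| $k=1$, law independent of $z$ | $D^{1/2}\oplus I_{d-1}$ | $A'$ | $1/2$ |

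In the last case $\tilde z$ is arbitrary, so (8) holds for every $H\succ0$.

Gaussian decay gives $\int(\rho')^{1-p}\le C\sigma^{kp}$ and $\mathcal L((\rho')^p)\le C\sigma^{1-kp}$. Their product tends to zero, while $\rho'$ converges weakly to a nondegenerate measure in $\mathbb R^k$. This contradicts (14). ∎

By (iii), both features of the construction in Section 5 are necessary for these targets: anisotropic noise and feedback from the local density. In particular, no gradient flow (5) suffices.

### 7.2 Perimeter coverage

**Theorem 5 (Perimeter coverage).** *Let $\Omega\subset\mathbb R^2$ be convex with smooth boundary. Let $w$ be smooth, positive in the interior, and equal to the distance to $\partial\Omega$ near $\partial\Omega$. If $\Omega$ is a disk, take $w$ radial. For all sufficiently small $\sigma$, the target $\rho_\sigma\propto e^{-w/\sigma}$ is realizable if and only if $\Omega$ is a disk.*

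**Proof.** Theorem 2 covers the disk. Suppose that $\Omega$ is not a disk and that $\rho=\rho_\sigma$ is realizable along a sequence $\sigma\to0$. The weak limit $\bar\mu$ is normalized arclength on $\partial\Omega$, which is nondegenerate.

Use Proposition 1 with $p=\frac12$ and $\alpha=\operatorname{tr}A$, and rescale time so that $\Theta=1$. By (13), along a subsequence, $\rho A$, $\rho b$ and the reflection terms converge weakly to finite measures $P\succeq0$, $\beta$ and $\mathbf n\ell$. We have $\int\rho^{1/2}\asymp\sigma^{1/2}$ and $\rho\le C/\sigma$. Hence $1=\Theta\le C\int\alpha\rho$, so $P\ne0$.

*Step 1: the limits vanish in the interior.* Multiply (12) by $\psi(x)\varphi(y)\rho(x)\rho(y)$ and integrate, where $\psi,\varphi\ge0$ are continuous and $\varphi$ has compact support in the interior. On that support $\rho$ is exponentially small. By (13), the terms containing $b(x)$, $\alpha(x)$ or a density ratio tend to zero. Therefore, for each $x\in\partial\Omega$,
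$$(y-x)\cdot\beta(dy)+\operatorname{tr}P(dy)\le0\quad\text{in the interior of }\Omega.$$
For interior $y$, the vectors $y-x$ take every direction. Thus $\beta=0$ and $P=0$ in the interior.

*Step 2: force balance on the boundary.* Let $\gamma(s)$ parametrize $\partial\Omega$ by arclength, and put $\hat\beta=\beta-\mathbf n\ell$. The limit of (4) is
$$\int D^2f:dP+\int\nabla f\cdot d\hat\beta=0.$$
Taking $f=w^2/2$ shows that $\mathbf n\cdot P\mathbf n=0$. Since $P\succeq0$, we get $P=\tau\,\gamma'\gamma'^{\top}$ for a nonzero measure $\tau\ge0$.

Every smooth field $X(s)$ with $\oint X\cdot\gamma'\,ds=0$ is the boundary value of a gradient $\nabla f$, and then $\gamma'\cdot D^2f\,\gamma'=X'\cdot\gamma'$. Consequently, for a constant $j$,
$$\hat\beta=(\tau\gamma')'+j\gamma'\tag{15}$$
in the sense of periodic distributions.

*Step 3: comparison with a shifted point.* Fix a small $h>0$, and let the subscript $h$ denote translation by $h$ in $s$. Put $c=\gamma_h-\gamma$ and $\omega=\gamma'\cdot\gamma_h'>0$.

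For each constant $\kappa>0$ there is a smooth $H(s)\succ0$ with $H\gamma'=\kappa\gamma_h'$ and $\det H=1$. Indeed, in the frame $(\gamma',\mathbf n)$ the first condition fixes the first row and column, and the second fixes the remaining entry.

The points $\gamma-t\mathbf n$ and $\gamma_h-t\mathbf n_h$ have equal density for small $t\ge0$. Apply (8) to them with this $H$. Integrate against $\rho\,ds\,dt$, with a nonnegative test function in $s$ and a cutoff in $t$. The Jacobian of these coordinates is continuous and equals one on the boundary, so in the limit
$$c\cdot(\beta_h-\beta)+(1-\kappa\omega)\tau+(1-\omega/\kappa)\tau_h\le0.$$
By convexity, $c\cdot\mathbf n\le0\le c\cdot\mathbf n_h$. We may therefore replace $\beta$ by $\hat\beta$.

Let $u=\tau_h\gamma_h'-\tau\gamma'$, so that $c'\cdot u=(1-\omega)(\tau+\tau_h)$. Substituting (15) gives
$$\big(c\cdot u+\tfrac j2|c|^2\big)'+\omega(1-\kappa)\big(\tau-\tau_h/\kappa\big)\le0.$$
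For $\kappa=1$, this says that the derivative of a periodic distribution is nonpositive. That derivative must vanish. Dividing what remains by $1-\kappa$ and letting $\kappa\to1$ from both sides gives $\tau=\tau_h$. Since this holds for all small $h$, the measure $\tau$ is a positive constant.

Now $u=\tau c'$, so $\tau(|c|^2)''+j(|c|^2)'=0$. By periodicity, $|c|$ does not depend on $s$. The expansion $|c|^2=h^2-|\gamma''|^2h^4/12+O(h^5)$ then shows that the curvature is constant. Thus $\Omega$ is a disk, a contradiction. ∎

## 8 Conclusion

We have reduced Wasserstein contraction of a regular local swarm law to a pointwise quadratic inequality. Anisotropic noise combined with local density feedback achieves contraction toward all positive $C^2$ layered and radial targets. No law in the class of Definition 1 achieves it for the tight clusters of Theorem 3, or for the thin perimeter layers of Theorem 5 on a domain other than a disk.

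The obstructions concern contraction with prefactor one. They do not prevent convergence, which the Langevin flow already provides for smooth positive targets. We have not classified all realizable targets, nor treated laws with jumps or with discontinuous dependence on the distribution. Sharp bounds on the gain $K$, and error estimates for implementations with finitely many agents, remain open.

## Appendix: Proofs of lemmas

### A.1 Proof of Lemma 1

Write
$$\operatorname{div}(\rho A)-\rho b=D(x,\rho)\nabla\rho+\rho\,\beta(x,\rho),\qquad D=\partial_z(zA),\quad\beta=\operatorname{div}_xA-b.$$
Both coefficients are bounded and continuous, and $D\succeq cI$.

Given $w\in L^2((0,1)\times\Omega)$ and an initial density in $L^2$, consider the linear no-flux problem with coefficients $D(x,w_+)$ and $\beta(x,w_+)$. By Lions' theorem it has a unique solution. This solution is bounded in $L^2(0,1;H^1)\cap H^1(0,1;(H^1)')$ independently of $w$, and hence belongs to $C([0,1];L^2)$. Testing with its negative part and with $1$ shows that it is a probability density.

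The solution map is compact in $L^2$ by the Aubin–Lions lemma. It is continuous by dominated convergence and uniqueness. Schauder's theorem gives a fixed point, and restarting at integer times gives a global energy solution.

For any energy solution, test with $\log(\rho+\varepsilon)$ and use Young's inequality. Letting $\varepsilon\to0$ gives $\iint|\nabla\rho|^2/\rho<\infty$ on bounded time intervals. Since $|v|\le C(1+|\nabla\rho|/\rho)$, the action is finite.

One more integration by parts gives (2), where $\ell_t$ is the time integral of $\rho\,(\mathbf n\cdot A\mathbf n)$ times surface measure. The fields $\rho A$ and $\rho b$ are continuous in $L^1$ because $A$ and $b$ are bounded and continuous. ∎

### A.2 Proof of Lemma 2

In case (L),
$$\Gamma_0=\sum_{j\ge2}|Se_j|^2+\xi'\cdot D^2V\,\xi'\ge0.$$
The flux identity is immediate, and $A_0\mathbf n$ equals $0$ or $\mathbf n$ almost everywhere on the boundary. On $N_x$, the matrix $S$ is a multiple of $e_1e_1^{\top}$. So $\det(I+tS)$ is affine in $t$, and $\Gamma[-s]=0$.

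In case (R), we have $\operatorname{div}A_0=b_0$, $A_0\nabla\rho^*=0$ and $A_0\mathbf n=0$. Let $J_{ij}=e_je_i^{\top}-e_ie_j^{\top}$ for $i<j$. Then
$$A_0=\sum_{i<j}(J_{ij}x)(J_{ij}x)^{\top},\qquad\sum_{i<j}|J_{ij}\xi|^2=(d-1)|\xi|^2.$$
Substituting in (7) gives
$$\Gamma_0=\sum_{i<j}|SJ_{ij}x-J_{ij}\xi|^2.$$
This proves (a). On $N_x$ we have $(d-1)|\xi|^2=A_0:S^2\le|x|^2|S|^2$, which proves (c).

For (b), rotate coordinates so that $x=re_1$ with $r>0$. On $N_x$,
$$rSe_j=\xi_1e_j-\xi_je_1\qquad(j\ge2).$$
In particular, $\xi=0$ forces $\operatorname{rank}S\le1$. In general, put $a=\xi_1/r$ and $\zeta=(\xi_2,\dots,\xi_d)/r$. Then
$$\det(I+tS)=(1+ta)^{d-1}\big(1+tS_{11}-t^2|\zeta|^2+O(t^3)\big),$$
$$|x+t\xi|^{1-d}=r^{1-d}(1+ta)^{1-d}\big(1-\tfrac{d-1}2t^2|\zeta|^2+O(t^3)\big).$$
Multiplying these expansions and using (9) gives $\Gamma[-ms]=(d+1)\,s\,r^{1-d}|\zeta|^2\ge0$. ∎
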